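\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{rem}{Remark}
\newtheorem{constraint}{Constraint}
\newcommand{\F}{\mathbb F}
\newcommand{\Bc}{\mathcal B}\newcommand{\Cc}{\mathcal C}
\newcommand{\Dc}{\mathcal D}\newcommand{\Ec}{\mathcal E}
\newcommand{\Fc}{\mathcal F}\newcommand{\Hc}{\mathcal H}
\newcommand{\Ic}{\mathcal I}\newcommand{\Jc}{\mathcal J}
\newcommand{\Pc}{\mathcal P}\newcommand{\Qc}{\mathcal Q}
\newcommand{\Rc}{\mathcal R}\newcommand{\Sc}{\mathcal S}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Ksf}{\mathsf K}\newcommand{\Lsf}{\mathsf L}
\newcommand{\Rsf}{\mathsf R}\newcommand{\Tsf}{\mathsf T}
\newcommand{\Usf}{\mathsf U}\newcommand{\Vsf}{\mathsf V}
\newcommand{\nsf}{\mathsf n}\newcommand{\rsf}{\mathsf r}
\newcommand{\ssf}{\mathsf s}
\newcommand{\Ab}{\mathbf A}\newcommand{\Db}{\mathbf D}

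\begin{document}
\title{Hierarchical Secure Gradient Coding\\ When the Keys Are Stored with the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hierarchical secure gradient coding, users holding replicated datasets communicate with a server through relays. The server must learn only the sum of the gradients, and each relay must learn nothing, even with the help of some users. Known schemes for arbitrary data assignments take their keys from a trusted dealer. We ask what is possible without one, when every dataset is stored together with an independent key of its own. Let $\Rsf_1$ and $\Rsf_2$ be the relay and user loads. In the absence of stragglers, we determine the capacity region for every assignment, over linear and nonlinear schemes, in two cases: (i) in the sector $\Rsf_1\le\nsf_2\Rsf_2$, where $\nsf_2$ is the least replication inside a cluster, under any collusion thresholds; and (ii) at all rates, when users collude with relays but not with the server. The region is described by partitions of the datasets. The boundary of the sector is sharp: building on undecidability results for matroids, we show that membership in the capacity region is undecidable for $\Rsf_1\le(1+\varepsilon)\nsf_2\Rsf_2$, for every $\varepsilon>0$, already with one colluding user. With stragglers, and with every dataset in at least $\rsf_1\ge2$ clusters, we characterize feasibility and find the minimum relay load within a factor $\rsf_1/(\rsf_1-1)$, and exactly when collusion is unrestricted.
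\end{abstract}

\begin{IEEEkeywords}
Gradient coding, information theoretic security, hierarchical network, arbitrary data assignment, Dilworth truncation, undecidability
\end{IEEEkeywords}

\section{Introduction}
Gradient coding uses replicated data to tolerate stragglers and to shorten messages~\cite{tandon}. When the assignment is fixed in advance, the optimal load of a star network depends only on the least replicated dataset~\cite{jahani}. Gholami et al.~\cite{gholami} carried this result to networks in which clusters of users reach the server through relays.

Zhang, Sun, Wan and Zhang~\cite{source} added security against the server and against the relays, either of which may collude with users. Their loads are again functions of minimum replication factors, and both of their operating points for the sum lie on the line $\Rsf_1=\nsf_2\Rsf_2$. As in the earlier star model~\cite{wan}, the users' keys are linear combinations of one source key, so somebody must be trusted to generate and distribute them.

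A particular feature of the model in~\cite{source} suggests another source of keys. Users who hold the same dataset have already received a common secret, and they already depend on each other to keep it, since one colluding holder reveals it. The owner of a dataset could therefore append random symbols to it before it is replicated. This needs no dealer and no coordination among owners. \emph{Which loads are achievable if these are the only keys?} To our knowledge this question has not been considered. Its answer depends on how the datasets overlap, which replication factors do not record.

The closest work concerns groupwise keys; see Table~\ref{tab}. Without data replication, Zhao and Sun~\cite{zhao} showed that secure summation is feasible exactly when the key hypergraph stays connected after each coalition is removed, and Lu et al.~\cite{lu} studied groupwise keys in a hierarchy. You et al.~\cite{you} treated a star network with replicated data in which \emph{every} set of $\mathsf S$ workers shares a key. Their scheme is optimal when $\mathsf S$ exceeds the replication factor, and within a factor of $2$ otherwise. Independent local randomness is also the resource in network computation against a wiretapper~\cite{guang} and in interactive secure summation~\cite{sun}. None of these works gives the loads when the keys follow an arbitrary data assignment.

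\begin{table}[t]
\centering
\caption{Secure summation models and their keys.}\label{tab}
\begin{tabular}{llll}
\hline
Work & Topology & Data assignment & Keys\\
\hline
\cite{zhao} & Star & No replication & Dealer, or groupwise\\
\cite{lu} & Hierarchical & No replication & Groupwise\\
\cite{you} & Star & Arbitrary & One for every $\mathsf S$-subset of workers\\
\cite{source} & Hierarchical & Arbitrary & Dealer\\
This work & Hierarchical & Arbitrary & One for every dataset, known to its holders\\
\hline
\end{tabular}
\end{table}

\paragraph*{Main Contributions}
All converses below hold for nonlinear schemes and keys of any size.
\begin{itemize}
\item {\bf Exact rates without stragglers.} Theorem~\ref{thm:region} gives the capacity region in the sector $\Rsf_1\le\nsf_2\Rsf_2$ under any collusion thresholds, and the whole region when the server does not collude. Linear schemes attain it. The loss relative to a dealer can be arbitrarily large.
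\item {\bf Stragglers.} If every dataset lies in at least $\rsf_1\ge2$ clusters, one connectivity parameter decides feasibility and gives the minimum relay load within a factor $\rsf_1/(\rsf_1-1)$. Under unrestricted collusion we obtain that load exactly (Theorem~\ref{thm:strag}). The converse also closes the factor-$2$ gap of~\cite{you} for a family of instances (Remark~\ref{rem:you}).
\item {\bf Undecidability beyond the sector.} If one user may collude with the server, no algorithm decides membership in the capacity region, even without stragglers and with $\Rsf_1\le(1+\varepsilon)\nsf_2\Rsf_2$ (Theorem~\ref{thm:und}). Hence the cases left out of Theorem~\ref{thm:region} have no comparable general description. Our reduction starts from the matroid results of K\"uhne and Yashfe~\cite{ky,yashfe}.
\end{itemize}

\paragraph*{Paper Organization}
Sections~\ref{sec:model} and~\ref{sec:main} contain the model and the results. Sections~\ref{sec:ach}--\ref{sec:und} give the scheme, its extension to stragglers, and the reduction. The converse and the rank computations are in the appendices.

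\paragraph*{Notation Convention}
We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $X_\Jc=(X_j)_{j\in\Jc}$. Complements of sets of datasets are taken in $[\Ksf]$. The set of partitions of $\Qc$ into nonempty blocks is $\Pi(\Qc)$. For a set function $f$ and $\Pc\in\Pi(\Qc)$, let
\[
\Delta f(\Pc)\triangleq\sum_{\Jc\in\Pc}f(\Jc)-f(\Qc).
\]
We abbreviate $f(\{k\})$ to $f(k)$. For subspaces $V_k$, we put $V(\Jc)=\sum_{k\in\Jc}V_k$. Entropies are in $\mathsf q$-ary units.

\section{System Model}\label{sec:model}
We take the network and the security requirements of~\cite{source} for the sum, and change the keys. There are $\Ksf\ge2$ datasets, whose gradients $W_1,\dots,W_\Ksf$ are uniform on $\F_{\mathsf q}^\Lsf$. The server wants $W_\Sigma=\sum_kW_k$. Relay $u\in[\Usf]$ serves a cluster of $\Vsf_u$ users. User $(u,v)$ holds the datasets indexed by a nonempty set $\Dc^{(u,v)}\subseteq[\Ksf]$, and every dataset has a holder. Let $\rsf_1$ be the least number of clusters in which a dataset appears. Let $\rsf_2^{(u)}$ be the least number of holders in cluster $u$ of a dataset that appears there. Up to $\ssf_2^{(u)}<\rsf_2^{(u)}$ users of cluster $u$ may straggle, and
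\[
\nsf_2\triangleq\min_{u}\big(\rsf_2^{(u)}-\ssf_2^{(u)}\big).
\]

{\it Keys.} Dataset $k$ comes with a key $Z_k$ on an arbitrary finite alphabet, used for one aggregation. All gradients and keys are mutually independent, and there is no other randomness. Put $G_k=(W_k,Z_k)$. User $(u,v)$ sends a function $X_{u,v}$ of $G_{\Dc^{(u,v)}}$ consisting of at most $\Rsf_2\Lsf$ symbols. Relay $u$ sends a function $Y_u$ of the messages of its surviving users, consisting of at most $\Rsf_1\Lsf$ symbols. Write $X_u=(X_{u,v})_{v\in[\Vsf_u]}$ and $Y=(Y_u)_{u\in[\Usf]}$.

A coalition contains at most $\Tsf_u$ users of each cluster $u$. Its \emph{hidden set} $\Hc$ consists of the datasets that none of its members holds, so the coalition knows exactly $G_{\Hc^c}$. We consider only nonempty hidden sets. The empty coalition gives $\Hc=[\Ksf]$. The following must hold for every straggler pattern.

{\it Decodability.} $H(W_\Sigma\mid Y)=0$.

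{\it Security against server.} For every hidden set $\Hc$,
\begin{equation}\label{eq:ss}
I(Y;W_{[\Ksf]}\mid W_\Sigma,G_{\Hc^c})=0.
\end{equation}

{\it Security against relays.} For every hidden set $\Hc$ and every $u$,
\begin{equation}\label{eq:rs}
I(X_u;W_{[\Ksf]}\mid G_{\Hc^c})=0.
\end{equation}
We also consider a \emph{non-colluding server}, for which~\eqref{eq:ss} is required only for $\Hc=[\Ksf]$ while~\eqref{eq:rs} is unchanged. This includes the case in which all $\Tsf_u=0$.

{\bf Objective.} A pair $(\Rsf_1,\Rsf_2)$ is achievable if such a scheme exists for some $\mathsf q$ and $\Lsf$. We seek the closure $\Rc$ of the set of achievable pairs. The benchmark with a dealer is the following.

\begin{thm}[\cite{source}]\label{thm:dealer}
With keys supplied by a dealer, $(\Rsf_1,\Rsf_1/\nsf_2)$ is achievable for $\Rsf_1=1/\rsf_1$ if fewer than $\Usf-\rsf_1$ clusters satisfy $\Tsf_u>\Vsf_u-\rsf_2^{(u)}$. Otherwise it is achievable for $\Rsf_1=1/(\rsf_1-1)$, provided that $\rsf_1\ge2$.
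\end{thm}

\section{Main Results}\label{sec:main}
\subsection{Capacity Without Stragglers}
Let $\nu_u(\Jc)$ be the number of users in cluster $u$ who hold a dataset of $\Jc$. Given $\Rsf_2$ and numbers $d_u\ge0$, define
\begin{gather*}
c_u(\Jc)=\min\{d_u,\Rsf_2\nu_u(\Jc)\},\qquad c=\sum_uc_u,\qquad o_u=c-c_u,\\
e_u(\Qc)=\max_{\Pc\in\Pi(\Qc)}\Big[\sum_{\Jc\in\Pc}\big(1-o_u(\Jc)\big)^+-(|\Pc|-1)d_u\Big]\ \ge0 .
\end{gather*}
Let $\Rc_{\rm in}$ be the set of pairs $(\Rsf_1,\Rsf_2)$ for which some $d_u\in[0,\min\{\Rsf_1,\Vsf_u\Rsf_2\}]$ satisfy
\begin{subequations}\label{eq:all}
\begin{align}
c(k)&\ge1,\label{eq:a}\\
\Delta c(\Pc)&\ge|\Pc|-1,\label{eq:b}\\
\Rsf_2\,\Delta\nu_u(\Pc)&\ge\textstyle\sum_{\Qc\in\Pc}e_u(\Qc)\label{eq:c}
\end{align}
\end{subequations}
for all $k$, all $u$, all hidden sets $\Hc$ and all $\Pc\in\Pi(\Hc)$. For a non-colluding server, \eqref{eq:b} is imposed only for $\Hc=[\Ksf]$.

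\begin{thm}\label{thm:region}
Consider any data assignment and any collusion thresholds, without stragglers. Then $\Rc_{\rm in}\subseteq\Rc$, and linear schemes suffice for this inclusion. Conversely, a pair $(\Rsf_1,\Rsf_2)\in\Rc$ belongs to $\Rc_{\rm in}$ if
\begin{itemize}
\item[(i)] $\Rsf_1\le\nsf_2\Rsf_2$, in which case one can take $d_u=\Rsf_1$ for all $u$; or
\item[(ii)] the server is non-colluding.
\end{itemize}
\end{thm}

The conditions can be read as follows.
\begin{itemize}
\item The number $d_u$ is the load that relay $u$ actually uses, and $c(\Jc)$ is the part of the server's view that $\Jc$ can influence. Condition~\eqref{eq:a} is the cut-set bound.
\item Of the $|\Pc|$ partial sums belonging to the blocks of $\Pc$, the server may learn only the total. Keys of different blocks are independent, so the blocks can hide the other $|\Pc|-1$ combinations only where their influence overlaps. This is~\eqref{eq:b}.
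\item A fraction $(1-o_u(\Jc))^+$ of the partial sum of $\Jc$ cannot be carried by the other clusters, and so is exposed at relay $u$. At least $e_u(\Qc)$ stays exposed after the datasets of $\Qc$ have masked one another. By~\eqref{eq:c}, users shared between blocks must mask this remainder.
\item A relay may have to leave capacity unused. Take two datasets, no collusion, and $\Usf\ge2$ clusters, each with one user for each dataset. At $\Rsf_2=1/(\Usf-1)$, the choice $d_u=\Rsf_2$ satisfies~\eqref{eq:all}, whereas $d_u=2\Rsf_2$ makes the left side of~\eqref{eq:b} zero.
\end{itemize}
In both cases of the theorem, \eqref{eq:all} amounts to a finite system of linear inequalities. Indeed, $c(\Jc)$ is concave and $e_u$ is convex, both are piecewise linear, and the subtracted term $c(\Hc)$ in~\eqref{eq:b} is linear in these cases.

\subsection{Relay Load with Stragglers}
Let $N(\Jc)$ be the number of clusters in which some dataset of $\Jc$ appears, and put
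\[
\kappa\triangleq\min_{\Hc\text{ hidden}}\ \min_{\Pc\in\Pi(\Hc),\,|\Pc|\ge2}\frac{\Delta N(\Pc)}{|\Pc|-1}.
\]
The inner minimum is the multivariate mutual information known from secret key agreement~\cite{csiszar,chan}, with the datasets as terminals and one random symbol for each cluster. Separating a least replicated dataset from the rest of $[\Ksf]$ shows that $\kappa\le\rsf_1$. In case (i) of Theorem~\ref{thm:region}, conditions~\eqref{eq:a} and~\eqref{eq:b} therefore reduce to $\kappa\Rsf_1\ge1$.

\begin{thm}\label{thm:strag}
Consider any data assignment and any straggler and collusion thresholds. Every pair in $\Rc$ satisfies $\kappa\Rsf_1\ge1$; in particular, $\Rc=\emptyset$ if $\kappa=0$. If $\kappa>0$ and $\rsf_1\ge2$, then $(\bar\Rsf,\bar\Rsf/\nsf_2)$ is achievable, where
\[
\bar\Rsf=\max\Big\{\frac1\kappa,\frac1{\rsf_1-1}\Big\}.
\]
In that case $\bar\Rsf$ is within a factor $\rsf_1/(\rsf_1-1)$ of the minimum relay load. It equals the minimum if $\kappa\le\rsf_1-1$, or if $N(\Hc)=\rsf_1$ for some hidden set $\Hc$. The latter holds whenever $\Tsf_u=\Vsf_u$ for all $u$.
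\end{thm}

For example, let two datasets occupy $\rsf_1\ge2$ clusters each, with exactly one cluster in common and no collusion. Then $\kappa=1$, and the minimum relay load is $\rsf_1$ times the load in Theorem~\ref{thm:dealer}. As a second example, if every dataset occupies exactly $\rsf_1<\Usf$ clusters, the partition into singletons gives
\begin{equation}\label{eq:reg}
\Rsf_1\ge\frac{\Ksf-1}{\Ksf\rsf_1-\Usf}>\frac1{\rsf_1}.
\end{equation}

\begin{rem}\label{rem:you}
The proof of $\kappa\Rsf_1\ge1$ does not use~\eqref{eq:rs}, so it applies to a star network with $\Usf$ workers. Suppose that there are no stragglers and that each $\rsf_1$-subset of workers shares one dataset and one key, where $2\le\rsf_1<\Usf$. The load in~\cite[Theorem~1]{you} is then exactly the bound~\eqref{eq:reg} with $\Ksf=\binom{\Usf}{\rsf_1}$. That scheme was known to be within a factor of $2$ of the optimum on these instances; it is in fact optimal.
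\end{rem}

\subsection{Beyond the Sector}
Let $M$ be a matroid on $\Ec$ with rank function $r_M$. It is \emph{almost multilinear} if for every $\varepsilon>0$ there are an integer $m\ge1$ and subspaces $(U_e)_{e\in\Ec}$ over some field with $|\dim U(\Sc)-m\,r_M(\Sc)|\le\varepsilon m$ for all $\Sc\subseteq\Ec$. It is \emph{almost entropic} if $r_M$ lies in the closure of the set of entropy functions. This closure is a convex cone~\cite{yeung}.

\begin{thm}\label{thm:und}
Let $M$ be a nonempty matroid without loops or coloops, let $r=|\Ec|-r_M(\Ec)$, and let $n\ge1$ be an integer. One can construct an instance with no stragglers, $\sum_u\Tsf_u=1$ and $\nsf_2=n$, in which the colluding user may help the server, such that
\[
M\text{ is almost multilinear}\ \Longrightarrow\ \Big(\frac{n+r}{3n+2r},\frac1{3n+2r}\Big)\in\Rc\ \Longrightarrow\ M\text{ is almost entropic}.
\]
Consequently, for each $\varepsilon>0$, no algorithm decides whether a rational pair with $\Rsf_1\le(1+\varepsilon)\nsf_2\Rsf_2$ belongs to $\Rc$ for a given instance with no stragglers and one colluding user.
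\end{thm}

\section{Proof of Theorem~\ref{thm:region}: Achievable Scheme}\label{sec:ach}
The converse is proved in Appendix~\ref{app:conv}.

\subsection{A Motivating Example}
Take three clusters with one user each and no collusion. Dataset $k\in[3]$ is held in the two clusters other than $k$. Split each gradient into three symbols $W_{k,j}$, and let each key be one uniform symbol. The users send, and the relays forward,
\begin{align*}
Y_1&=(W_{3,2}-Z_2,\ \ W_{2,3}+W_{3,3}+Z_3),\\
Y_2&=(W_{1,3}-Z_3,\ \ W_{3,1}+W_{1,1}+Z_1),\\
Y_3&=(W_{2,1}-Z_1,\ \ W_{1,2}+W_{2,2}+Z_2).
\end{align*}
The two symbols containing $Z_j$ reveal the $j$th symbol of $W_\Sigma$ and nothing else. Each relay sees two symbols masked by different keys. The load is $2/3$, which is optimal because $\kappa=3/2$. A dealer would allow $1/2$.

Here each key occupies the one direction that its holders can produce and that the decoder ignores. The general scheme fills all such directions.

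\subsection{General Scheme}
The solutions $(\Rsf_1,\Rsf_2,d)$ of the conditions defining $\Rc_{\rm in}$ form a finite union of rational polyhedra, so it suffices to treat rational solutions. Choose $\Lsf$ so that $b=\Rsf_2\Lsf$ and $a_u=d_u\Lsf$ are integers.

Give each user $b$ coordinates over a field $\F$, and let $\Xc$ be the space of all these coordinates. Let $\Xc_k$ be the coordinate subspace of the holders of $k$. Let $\Xc^{(u)}(\Jc)$ be the coordinate subspace of the users counted by $\nu_u(\Jc)$. The part of $x\in\Xc$ in cluster $u$ is $x^{(u)}$. Relay $u$ will apply an $a_u\times b\Vsf_u$ matrix $\Ab_u$, and the server an $\Lsf\times\sum_ua_u$ matrix $\Db$. Put $\Ab=\operatorname{diag}(\Ab_1,\dots,\Ab_\Usf)$ and $\Phi=\Db\Ab$. We need two properties of maps defined on $\bigoplus_{k\in\Hc}\Xc_k$.

\begin{constraint}[Server]\label{con:s}
For each $\Hc$ for which~\eqref{eq:ss} is required, the map $(x_k)\mapsto\big(\Ab\sum_kx_k,(\Phi x_k)_k\big)$ has rank at least $\Lsf(c(\Hc)+|\Hc|-1)$.
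\end{constraint}

\begin{constraint}[Relays]\label{con:r}
For each $u$ and each hidden set $\Hc$, the map $(x_k)\mapsto\big(\sum_kx_k^{(u)},(\Phi x_k)_k\big)$ is onto $\Xc^{(u)}(\Hc)\oplus(\F^\Lsf)^\Hc$.
\end{constraint}

Let $\F$ first be the algebraic closure of a finite field. Appendix~\ref{app:rank} shows that each of these finitely many rank conditions, taken alone, holds for some $(\Ab,\Db)$. Each therefore has a minor of the required size that is a nonzero polynomial in the entries of $(\Ab,\Db)$. Choose a point at which the product of these minors is nonzero. Its entries lie in a finite field, which we now take as $\F=\F_{\mathsf q}$.

{\bf User-to-Relay layer.} Constraint~\ref{con:r} with $\Hc=[\Ksf]$ gives $\Phi\Xc_k=\F^\Lsf$. Choose a linear map $\mathbf E_k:\F^\Lsf\to\Xc_k$ with $\Phi\mathbf E_k=\mathbf I$, let $Z_k$ be uniform on $\Xc_k\cap\ker\Phi$, and put
\begin{equation}\label{eq:x}
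x_k=\mathbf E_kW_k+Z_k .
\end{equation}
The vectors $x_k$ are independent and uniform on the spaces $\Xc_k$, and $\Phi x_k=W_k$. Each user sends its own coordinates of $\sum_kx_k$, which involve only datasets that it holds.

{\bf Relay-to-Server layer.} Relay $u$ sends $Y_u=\Ab_uX_u$, and the server computes $\Db Y=W_\Sigma$.

{\bf Security against relays.} Given $G_{\Hc^c}$, the view of relay $u$ is equivalent to $\sum_{k\in\Hc}x_k^{(u)}$. By Constraint~\ref{con:r}, this vector and $W_\Hc$ are jointly uniform on a product space, and hence independent.

{\bf Security against server.} Given $G_{\Hc^c}$, the server's view is equivalent to $Y'=\Ab\sum_{k\in\Hc}x_k$, and $H(Y')\le\Lsf c(\Hc)$. By Constraint~\ref{con:s},
\[
I(Y';W_\Hc)\le\Lsf c(\Hc)+\Lsf|\Hc|-\Lsf\big(c(\Hc)+|\Hc|-1\big)=\Lsf .
\]
The sum $\sum_{k\in\Hc}W_k$ has entropy $\Lsf$ and is a function of each of $Y'$ and $W_\Hc$. Conditioning on it leaves zero mutual information, which is~\eqref{eq:ss}.

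{\bf Performance.} The loads are $b/\Lsf=\Rsf_2$ and $a_u/\Lsf\le\Rsf_1$. \hfill$\square$

\begin{rem}\label{rem:strong}
Suppose that, for all $k$ and $u$, the map $\Phi$ sends $\{x\in\Xc_k:x^{(u)}=0\}$ onto $\F^\Lsf$. Then $x_k^{(u)}$ is independent of $W_k$. Since the datasets are independent, \eqref{eq:rs} holds whenever $X_u$ is any function of $(x_k^{(u)})_{k}$.
\end{rem}

\section{Proof of Theorem~\ref{thm:strag}}\label{sec:strag}
{\bf Converse.} Consider the pattern in which nobody straggles. Inequality~\eqref{eq:kappa} in Appendix~\ref{app:conv} gives $\kappa\Rsf_1\ge1$. Since $\kappa\le\rsf_1$, we have $\kappa\bar\Rsf\le\rsf_1/(\rsf_1-1)$, and $\kappa\bar\Rsf=1$ if $\kappa\le\rsf_1-1$.

Now let $N(\Hc)=\rsf_1$, and choose a cluster $u$ in which a dataset of $\Hc$ appears. Lemma~\ref{lem:relay}, with all $d_u=\Rsf_1$ and $\Pc=\{\Hc\}$, gives $e_u(\Hc)=0$. Hence $1\le o_u(\Hc)\le(\rsf_1-1)\Rsf_1$. If all $\Tsf_u=\Vsf_u$, such a hidden set arises from the coalition of all users outside the clusters of a least replicated dataset.

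{\bf Relay-to-Server layer.} Replace each cluster by one user holding all of its datasets, and keep the original hidden sets. With $\Rsf_1=\Rsf_2=d_u=\bar\Rsf$ we have $c=\bar\Rsf N$, so~\eqref{eq:a} and~\eqref{eq:b} hold. These are all that the proof of Constraint~\ref{con:s} uses. Each rank condition in Remark~\ref{rem:strong} can also be met, because $(\rsf_1-1)\bar\Rsf\ge1$. As before, choose $(\Ab,\Db)$ satisfying all of them, with $\mathsf q$ large and $\nsf_2$ dividing $\bar\Rsf\Lsf$. Define $x_k$ by~\eqref{eq:x}. It remains to deliver $\sum_kx_k^{(u)}$ to relay $u$ in the original network.

{\bf User-to-Relay layer.} We use the polynomial gradient code of~\cite{jahani}. Fix distinct field elements $\alpha_1,\dots,\alpha_{\Vsf_u},\beta_1,\dots,\beta_{\nsf_2}$. For each dataset $k$ in cluster $u$, split $x_k^{(u)}$ into $\nsf_2$ equal pieces. Let $p_k$ be the vector polynomial of least degree that takes the $j$th piece as its value at $\beta_j$ and vanishes at $\alpha_v$ whenever $k\notin\Dc^{(u,v)}$. Its degree is less than $\nsf_2+\Vsf_u-\rsf_2^{(u)}\le\Vsf_u-\ssf_2^{(u)}$.

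User $(u,v)$ sends $\sum_kp_k(\alpha_v)$, at load $\bar\Rsf/\nsf_2$. From any admissible set of survivors, the relay interpolates $\sum_kp_k$ and obtains $\sum_kx_k^{(u)}$. The server's view is the same as in the collapsed network, and Remark~\ref{rem:strong} covers the relays. \hfill$\square$

\section{Proof of Theorem~\ref{thm:und}}\label{sec:und}
Encoding a matroid in a network is an idea from network coding~\cite{dfz}. Here the security of pairs of datasets will force one relay to act as the parity-check map of a code for $M$.

\subsection{The Instance}
Let $\rho(\Sc)=|\Sc|-r_M(\Ec)+r_M(\Ec\setminus\Sc)$ be the rank function of the dual matroid $M^*$, so that $\rho(\Ec)=r$. For each $\Sc\subseteq\Ec$, create two datasets $k_\Sc$ and $k'_\Sc$ with \emph{label} $\Sc$. Since $|\Ec|\ge2$, we have $\Ksf=2^{|\Ec|+1}\ge2r+3$. For distinct datasets $k,k'$ with labels $\Sc,\Sc'$, put
\[
t(k,k')=n+\rho(\Sc)+\rho(\Sc')-\rho(\Sc\cup\Sc')\in[n,n+r].
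\]
The clusters are as follows.
\begin{itemize}
\item Cluster $1$ has a set $\Bc$ of $n$ users who hold all datasets. It also has one user for each $e\in\Ec$, who holds the datasets whose label contains $e$.
\item Cluster $2$ has, for each pair $\{k,k'\}$, a group of $n+r$ users who hold all datasets except $k$ and $k'$.
\item Each pair $\{k,k'\}$ has a cluster of its own, with $2n+r-t(k,k')\in[n,n+r]$ users who hold exactly $k$ and $k'$.
\end{itemize}
Set $\Tsf_2=1$, and $\Tsf_u=0$ for $u\ne2$. The hidden sets are $[\Ksf]$ and all pairs, and $\nsf_2=n$.

\subsection{From Subspaces to a Scheme}
Take a sequence of arrangements $(U_e)$ with $\dim U(\Sc)=m(r_M(\Sc)+o(1))$. We may assume that their fields are finite. To see this, adjoin to $\mathbb Z$ the entries of a representing matrix and the inverses of its nonzero minors, and reduce modulo a maximal ideal. The quotient is a finite field, and all ranks are preserved.

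Let $C$ be the kernel of the sum map on $\bigoplus_eU_e$. Let $B_e$ be the space of linear functionals on $C$ that depend only on the $e$th component. Then
\[
\dim B(\Sc)=\sum_{e\in\Sc}\dim U_e-\dim U(\Ec)+\dim U(\Ec\setminus\Sc)=m(\rho(\Sc)+o(1)).
\]
Give each user $b=\max\{m,\max_e\dim U_e\}=m(1+o(1))$ coordinates. Relay $1$ forwards the messages of $\Bc$. It also maps the coordinates of each user $e$ onto $B_e$ and sends the sum of the images. Relay $2$ sends $(n+r)b$ combinations forming an MDS generator matrix, over an extension field if necessary. The other relays forward everything. This defines $\Ab$, and every relay sends at most $m(n+r+o(1))$ symbols.

Put $V_k=\Ab\Xc_k$. Adding the contributions of cluster $1$, cluster $2$ and the cluster of $\{k,k'\}$ gives
\[
\dim(V_k\cap V_{k'})=m(3n+2r+o(1)).
\]
Let $\Lsf$ be the minimum of these dimensions and $(3n+2r)b$. Each dataset appears in $\Ksf+1$ clusters, each of which contributes at least $nb$ dimensions to $V_k$. So the vectors of $V_k$ that vanish in any one given cluster form a space of dimension at least $\Ksf nb\ge\Lsf$. Over a large enough field, some $\Db$ maps all these spaces and all the spaces $V_k\cap V_{k'}$ onto $\F^\Lsf$. Use the scheme~\eqref{eq:x}. The relays are secure by Remark~\ref{rem:strong}.

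For the server, take distinct $k,k'\in\Hc$ and $w\in\F^\Lsf$, and choose $y\in V_k\cap V_{k'}$ with $\Db y=w$. Add to $x_k$ a preimage of $y$ in $\Xc_k$, and subtract from $x_{k'}$ a preimage of $y$ in $\Xc_{k'}$. This preserves the joint distribution, fixes $Y$ and $G_{\Hc^c}$, and shifts $(W_k,W_{k'})$ by $(w,-w)$. Such shifts generate all shifts of $W_\Hc$ with sum zero. Given $(Y,G_{\Hc^c})$, the tuple $W_\Hc$ is therefore uniform among the tuples with its sum, which is~\eqref{eq:ss}. The loads tend to the stated pair.

\subsection{From Schemes to Entropy Functions}
Take schemes whose loads tend to the stated pair. Measure entropy in units of $\Lsf/(3n+2r)$. The entropies of sets of messages, conditioned on sets of the $G_k$, are bounded, so they all converge along a subsequence. We work with the limits. Every user's message then has entropy at most $1$. Below, $X_\Sc$ denotes the messages of a set $\Sc$ of users of cluster $1$.

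Put $f(\Jc)=H(Y_1\mid G_{\Jc^c})$. Apply~\eqref{eq:key} and the first inequality of Lemma~\ref{lem:ent}(b) to the hidden set $\{k,k'\}$ split into singletons. Apart from cluster $1$, only two clusters contain both datasets, and their relay messages have entropies at most $n+r$ and $2n+r-t(k,k')$. Hence
\begin{equation}\label{eq:pair}
f(k)+f(k')-f(\{k,k'\})\ge t(k,k').
\end{equation}
Since $f$ is monotone, the pair $k_\Sc,k'_\Sc$ gives $f(k_\Sc)\ge n+\rho(\Sc)$.

Let $\Ic$ be independent in $M^*$. The variables $G_{\{k_\Ic\}^c}$ determine $X_{\Ec\setminus\Ic}$, so
\begin{equation}\label{eq:ind}
n+|\Ic|\le f(k_\Ic)\le H(X_{\Bc\cup\Ic}\mid G_{\{k_\Ic\}^c})\le n+|\Ic| .
\end{equation}
For the same reason $H(Y_1\mid X_{\Ec\setminus\Ic})\ge f(k_\Ic)\ge H(X_{\Bc\cup\Ic})$. As $Y_1$ is a function of $X_{\Bc\cup\Ec}$, it follows that
\begin{equation}\label{eq:span}
H(X_{\Bc\cup\Ic}\mid Y_1,X_{\Ec\setminus\Ic})=0 .
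\end{equation}

Next let $\Cc$ be a circuit of $M^*$. It has at least two elements, because $M$ has no coloops. Take $e\in\Cc$, and put $\Ic=\Cc\setminus\{e\}$ and $\Jc=\{k_{\{e\}},k_\Ic\}$. Here $t=n+1$, so~\eqref{eq:pair} and~\eqref{eq:ind} give $f(\Jc)\le n+|\Ic|$. User $e$ does not hold $k_\Ic$. By the chain rule and~\eqref{eq:ind}, applied to $\{e\}$ and to $\Ic$,
\[
H(X_{\Bc\cup\Cc}\mid G_{\Jc^c})\ge H(X_e\mid G_{\{k_{\{e\}}\}^c})+H(X_{\Bc\cup\Ic}\mid G_{\{k_\Ic\}^c})\ge1+n+|\Ic| .
\]
Since $G_{\Jc^c}$ determines $X_{\Ec\setminus\Cc}$, we get
\begin{equation}\label{eq:hyp}
H(X_{\Bc\cup\Cc}\mid Y_1,X_{\Ec\setminus\Cc})\ge H(X_{\Bc\cup\Cc}\mid Y_1,G_{\Jc^c})\ge1 .
\end{equation}

Put $g(\Sc)=H(X_\Sc\mid Y_1)$ for $\Sc\subseteq\Ec$. A conditional entropy function is an average of entropy functions, so $g$ lies in the closed entropy cone. The complements of the independent sets of $M^*$ are the spanning sets of $M$, and the complements of its circuits are the hyperplanes of $M$. By~\eqref{eq:span}, $g(\Sc)=g(\Ec)$ for every spanning set $\Sc$. By~\eqref{eq:hyp} and the case $\Ic=\emptyset$ of~\eqref{eq:span}, $g(\Fc)\le g(\Ec)-1$ for every hyperplane $\Fc$.

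If $e$ is outside the closure of $\Sc$ in $M$, some hyperplane $\Fc$ contains $\Sc$ and misses $e$. Submodularity gives
\[
1\ge g(\Sc\cup\{e\})-g(\Sc)\ge g(\Fc\cup\{e\})-g(\Fc)\ge1 .
\]
Extending $\Sc$ to a spanning set one such element at a time shows that $g(\Ec)-g(\Sc)=r_M(\Ec)-r_M(\Sc)$. The case $\Sc=\emptyset$ gives $g(\Ec)=r_M(\Ec)$. Thus $g=r_M$, and $M$ is almost entropic.

\subsection{Undecidability}
Only the last sentence of Theorem~\ref{thm:und} needs the following result. It is the reduction behind the main theorem of~\cite{yashfe} (see Section~7 there), whose first half is due to~\cite{ky}.

\begin{fact}[\cite{ky,yashfe}]
There are a finitely presented group with undecidable word problem and an algorithm that turns each word into a finite list of matroids with the following properties. If the word is nontrivial in the group, some matroid on the list is almost multilinear. If it is trivial, no matroid on the list is almost entropic.
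\end{fact}

Deleting loops and coloops affects neither property of a matroid. If some matroid on the list becomes empty, it is almost entropic and the word is nontrivial. Otherwise construct our instance for each matroid, with $n\ge r/\varepsilon$, so that $\Rsf_1=(1+r/n)\nsf_2\Rsf_2\le(1+\varepsilon)\nsf_2\Rsf_2$. The word is nontrivial exactly when the stated pair lies in $\Rc$ for one of these instances. A membership test would thus solve the word problem. \hfill$\square$

\section{Conclusions}
When keys are stored with the data, the cost of secure aggregation is governed by partitions of the datasets. Without stragglers we found the exact region for $\Rsf_1\le\nsf_2\Rsf_2$, and at all rates for a non-colluding server. With one user helping the server, the problem is undecidable arbitrarily close to that sector. We have not determined the full region with stragglers, where the range $1/\rsf_1\le\Rsf_1<1/(\rsf_1-1)$ is the first open case, and we have not minimized the key sizes.

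\appendices
\section{Proof of Theorem~\ref{thm:region}: Converse}\label{app:conv}
Fix a scheme, and let nobody straggle. For a function $\Theta$ of $G_{[\Ksf]}$, define
\[
h_\Theta(\Jc)=H(\Theta\mid G_{\Jc^c}),\qquad i_\Theta(\Jc)=I(\Theta;W_\Jc\mid G_{\Jc^c}).
\]

\begin{lem}\label{lem:ent}
Let $\Pc\in\Pi(\Qc)$.
\begin{itemize}
\item[(a)] $\Delta i_\Theta(\Pc)\le\Delta h_\Theta(\Pc)$.
\item[(b)] Let $\Theta=(\Theta_1,\Theta_2,\dots)$, where $\Theta_j$ is a function of $G_{\Ic_j}$ and $\Ic_j$ meets $m_j$ blocks of $\Pc$. Then
\[
\Delta h_\Theta(\Pc)\le\Delta h_{\Theta_1}(\Pc)+\sum_{j\ge2}(m_j-1)^+H(\Theta_j)\le\sum_{j\ge1}(m_j-1)^+H(\Theta_j).
\]
\end{itemize}
\end{lem}
\begin{proof}
(a) We have $(h_\Theta-i_\Theta)(\Jc)=I(\Theta;Z_\Jc\mid W_{[\Ksf]},Z_{\Jc^c})$. Expand this quantity for $\Qc$ by the chain rule over the blocks. Because the keys are independent, the term of block $\Jc$ can only increase when we also condition on the keys of the later blocks. Hence $\Delta(h_\Theta-i_\Theta)(\Pc)\ge0$.

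(b) By the chain rule, $\Delta h_\Theta(\Pc)$ is the sum over $j$ of
\[
\sum_{\Jc\in\Pc}H(\Theta_j\mid\Theta_{[j-1]},G_{\Jc^c})-H(\Theta_j\mid\Theta_{[j-1]},G_{\Qc^c}).
\]
At most $m_j$ terms of the sum over $\Jc$ are nonzero, and none exceeds the subtracted term. So the expression is at most $(m_j-1)^+H(\Theta_j)$. For $j=1$ it equals $\Delta h_{\Theta_1}(\Pc)$.
\end{proof}

\subsection{The Server}
Decodability gives $i_Y(\Jc)\ge I(Y;W_\Sigma\mid G_{\Jc^c})=\Lsf$ for every nonempty $\Jc$. If~\eqref{eq:ss} holds for $\Hc$, then $i_Y(\Hc)=\Lsf$. By Lemma~\ref{lem:ent}(a), every $\Pc\in\Pi(\Hc)$ satisfies
\begin{equation}\label{eq:key}
\Delta h_Y(\Pc)\ge(|\Pc|-1)\Lsf .
\end{equation}
Applying Lemma~\ref{lem:ent}(b) to the components $Y_u$ gives
\begin{equation}\label{eq:kappa}
\Rsf_1\,\Delta N(\Pc)\ge|\Pc|-1 .
\end{equation}

\subsection{The Relays}
\begin{lem}\label{lem:relay}
Suppose that~\eqref{eq:rs} holds, that $H(X_{u,v})\le\Rsf_2\Lsf$ and $H(Y_u)\le d_u\Lsf$ for all $u,v$, and that $H(W_\Sigma\mid Y)\le\delta\Lsf$. Then~\eqref{eq:a} and~\eqref{eq:c} hold up to an additive error $\Ksf\delta$.
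\end{lem}
\begin{proof}
Given $G_{\Jc^c}$, at most $\nu_u(\Jc)$ messages of cluster $u$ are undetermined. Thus $h_{Y_u}(\Jc)\le\Lsf c_u(\Jc)$. For nonempty $\Jc$,
\[
(1-\delta)\Lsf\le i_Y(\Jc)\le i_{Y_u}(\Jc)+\Lsf o_u(\Jc)\le\Lsf c(\Jc).
\]
This proves the claim about~\eqref{eq:a}. It also shows that $i_{Y_u}(\Jc)\ge\Lsf\big((1-o_u(\Jc))^+-\delta\big)$.

For any $\Pc'\in\Pi(\Qc)$, Lemma~\ref{lem:ent} with the single component $Y_u$ gives $\Delta i_{Y_u}(\Pc')\le(|\Pc'|-1)d_u\Lsf$. Choose $\Pc'$ to attain $e_u(\Qc)$. As $Y_u$ is a function of $X_u$,
\[
i_{X_u}(\Qc)\ge i_{Y_u}(\Qc)\ge\Lsf\big(e_u(\Qc)-|\Qc|\delta\big).
\]
Finally, let $\Pc\in\Pi(\Hc)$. By~\eqref{eq:rs}, $i_{X_u}(\Hc)=0$. Lemma~\ref{lem:ent} with the components $X_{u,v}$ now gives
\[
\sum_{\Qc\in\Pc}i_{X_u}(\Qc)=\Delta i_{X_u}(\Pc)\le\Rsf_2\Lsf\,\Delta\nu_u(\Pc).\qedhere
\]
\end{proof}

\subsection{The Two Cases}
The conditions~\eqref{eq:all} are closed, and $d$ is bounded by $\Rsf_1$. If $(\Rsf_1,\Rsf_2)\in\Rc$, then $(\Rsf_1+\varepsilon,\Rsf_2+\varepsilon)$ is achievable for every $\varepsilon>0$, and this shift preserves (i). It therefore suffices to treat achievable pairs.

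{\it Case (i).} Put $d_u=\Rsf_1$, which is at most $\Vsf_u\Rsf_2$. Every nonzero $\nu_u(\Jc)$ is at least $\nsf_2$, so $c=\Rsf_1N$. Then~\eqref{eq:kappa} is~\eqref{eq:b}, and Lemma~\ref{lem:relay} with $\delta=0$ gives~\eqref{eq:a} and~\eqref{eq:c}.

{\it Case (ii).} Put $d_u=H(Y_u\mid Y_{[u-1]})/\Lsf\le\min\{\Rsf_1,\Vsf_u\Rsf_2\}$. Then $h_Y([\Ksf])=\Lsf\sum_ud_u=\Lsf c([\Ksf])$, and
\[
h_Y(\Jc)=\sum_uH(Y_u\mid Y_{[u-1]},G_{\Jc^c})\le\Lsf c(\Jc).
\]
So~\eqref{eq:key} implies~\eqref{eq:b} for $\Hc=[\Ksf]$.

To obtain the other conditions for the same $d$, fix $\delta>0$ and run many independent copies of the scheme. The vector $(d_u\Lsf)_u$ is a corner point of the Slepian--Wolf region of $(Y_u)_u$~\cite{cover}. Each relay can therefore compress its messages to $(d_u+\delta)\Lsf$ symbols per copy, in such a way that the server recovers all of them with vanishing error probability. The users' messages are unchanged, so~\eqref{eq:rs} still holds exactly. By Fano's inequality, Lemma~\ref{lem:relay} applies to the repeated scheme with $d_u+\delta$ in place of $d_u$. Letting $\delta\to0$ gives~\eqref{eq:a} and~\eqref{eq:c}. \hfill$\square$

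\section{Proofs of the Rank Constraints}\label{app:rank}
The next lemma is Lov\'asz's geometric form of the Dilworth truncation~\cite{lovasz}, in the version for several hyperplanes treated by Raz and Wigderson~\cite{raz}. We include a proof valid in every characteristic. It uses a standard perturbation argument for matrices of maximal rank~\cite{flanders}.

\begin{lem}\label{lem:dil}
Let $V_k$ be finitely many subspaces, each of dimension at least $\ell\ge0$, of a finite-dimensional space $V$ over an infinite field $\F$. There is a linear map $\psi:V\to\F^\ell$, onto on each $V_k$, such that the spaces $V'_k=V_k\cap\ker\psi$ satisfy
\[
\dim V'(\Qc)=\min_{\Pc\in\Pi(\Qc)}\sum_{\Jc\in\Pc}\big(\dim V(\Jc)-\ell\big)\qquad\text{for all }\Qc\ne\emptyset .
\]
\end{lem}
\begin{proof}
For each $\Qc$, consider
\[
\Lambda_\psi:\bigoplus_{k\in\Qc}V_k\to V(\Qc)\oplus(\F^\ell)^\Qc,\qquad (v_k)\mapsto\Big(\sum_kv_k,(\psi v_k)_k\Big).
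\]
Choose $\psi$ that is onto on each $V_k$ and maximizes the ranks of all these maps. This is possible because each requirement defines a nonempty Zariski-open set. Since $V'(\Jc)\subseteq V(\Jc)\cap\ker\psi$, the inequality ``$\le$'' holds. We prove ``$\ge$'' by induction on $|\Qc|$.

The rank of $\Lambda_\psi$ is $\ell|\Qc|+\dim V'(\Qc)$. The annihilator of its image thus has dimension $\dim V(\Qc)-\dim V'(\Qc)$. It consists of the tuples of functionals $(\mu,(\lambda_k))$ with $\mu+\lambda_k\psi=0$ on $V_k$, so the $\lambda_k$ determine $\mu$. If the $\lambda_k$ coincide in every such tuple, the annihilator has dimension at most $\ell$, and the one-block partition proves the claim. This covers $|\Qc|=1$.

Otherwise, pick a tuple and $w\in\F^\ell$ for which $\alpha_k=\lambda_k(w)$ is not constant in $k$. For a functional $\eta$ on $V$, replacing $\psi$ by $\psi+\tau\eta(\cdot)w$ changes $\Lambda_\psi$ to $\Lambda_\psi+\tau\Lambda'$, where $\Lambda'v=(0,(\eta(v_k)w)_k)$. If $v\in\ker\Lambda_\psi$, then $\Lambda'v\in\operatorname{im}\Lambda_\psi$. Were this false, the images under $\Lambda_\psi+\tau\Lambda'$ of $v$ and of a basis of a complement of $\ker\Lambda_\psi$ would be independent for all but finitely many $\tau$, contradicting maximality.

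Applying the chosen tuple to $\Lambda'v$ gives $\sum_k\alpha_k\eta(v_k)=0$ for every $\eta$, that is, $\sum_k\alpha_kv_k=0$. So $\ker\Lambda_\psi$ is invariant under $(v_k)\mapsto(\alpha_kv_k)$, and hence under every polynomial in this operator. These include the projections onto the level sets of $\alpha$. It follows that $V'(\Qc)$ is the direct sum of the spaces $V'(\Jc)$ over the level sets $\Jc$. Each level set is smaller than $\Qc$, and the induction hypothesis completes the proof.
\end{proof}

In both proofs below we start with matrices $\Ab_u$ all of whose submatrices have full rank. Then $\dim\Ab_u\Xc^{(u)}(\Jc)=\Lsf c_u(\Jc)$.

\subsection{Proof of Constraint~\ref{con:s}}
The spaces $V_k=\Ab\Xc_k$ satisfy $\dim V(\Jc)=\Lsf c(\Jc)$. By~\eqref{eq:a}, Lemma~\ref{lem:dil} applies with $\ell=\Lsf$; take $\Db=\psi$. By~\eqref{eq:b}, the minimum for $\Hc$ is attained by the one-block partition, so $\dim V'(\Hc)=\Lsf(c(\Hc)-1)$. The map in Constraint~\ref{con:s} has rank $\Lsf|\Hc|+\dim V'(\Hc)$, as required. \hfill$\square$

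\subsection{Proof of Constraint~\ref{con:r}}
Fix $u$ and $\Hc$, and put $\ell=\min\{a_u,\Lsf\}$. The restriction of $\Phi$ to cluster $u$ has rank at most $\ell$. We therefore build $\Phi$ in two steps, beginning with $\Lsf-\ell$ rows that ignore this cluster.

{\it Step 1.} Let $O$ be the joint output space of the relays other than $u$. For $k\in\Hc$, let $O_k$ be the projection of $\Ab\Xc_k$ on $O$, so that $\dim O(\Jc)=\Lsf o_u(\Jc)$. By~\eqref{eq:a}, $\dim O_k\ge\Lsf-\ell$. Lemma~\ref{lem:dil} gives $\psi_1:O\to\F^{\Lsf-\ell}$ and the spaces $O'_k=O_k\cap\ker\psi_1$. For nonempty $\Qc\subseteq\Hc$ we have
\begin{equation}\label{eq:O}
\dim O'(\Qc)\ge\ell-\Lsf e_u(\Qc).
\end{equation}
If $\ell=a_u$, this holds because every $\Pc\in\Pi(\Qc)$ satisfies
\[
\sum_{\Jc\in\Pc}\big(\Lsf o_u(\Jc)-\Lsf+a_u\big)=a_u-\Lsf\Big[\sum_{\Jc\in\Pc}\big(1-o_u(\Jc)\big)-(|\Pc|-1)d_u\Big]\ge a_u-\Lsf e_u(\Qc).
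\]
If $\ell=\Lsf$, it holds because $O'_k=O_k$ and $e_u(\Qc)\ge1-o_u(\Qc)$.

{\it Step 2.} Inside $V=\Xc^{(u)}(\Hc)\oplus O'(\Hc)$, define
\[
V_k=\Xc^{(u)}(k)\oplus O'_k\quad(k\in\Hc),\qquad V_0=0\oplus O'(\Hc).
\]
The extra space $V_0$ represents what relay $u$ does not see. By~\eqref{eq:a}, $\dim V_k=b\nu_u(k)+\Lsf o_u(k)-\Lsf+\ell\ge\ell$. Condition~\eqref{eq:c} with $\Pc=\{\Hc\}$ gives $e_u(\Hc)=0$, so $\dim V_0\ge\ell$ by~\eqref{eq:O}. Lemma~\ref{lem:dil} now gives $\psi_2:V\to\F^\ell$.

Consider a partition of $\Hc\cup\{0\}$. Its block $\Qc_0\cup\{0\}$, where $\Qc_0$ may be empty, contributes $b\nu_u(\Qc_0)+\dim O'(\Hc)-\ell$ to the sum in Lemma~\ref{lem:dil}. By~\eqref{eq:O}, each other block $\Qc$ contributes at least $b\nu_u(\Qc)-\Lsf e_u(\Qc)$. By~\eqref{eq:c} and $e_u\ge0$, the total is at least
\[
b\nu_u(\Hc)+\dim O'(\Hc)-\ell=\dim V-\ell .
\]
Hence the spaces $V_k\cap\ker\psi_2$, $k\in\Hc\cup\{0\}$, span $\ker\psi_2$. Since $\psi_2V_0=\F^\ell$, this kernel projects onto $\Xc^{(u)}(\Hc)$, while $V_0$ projects to zero. Therefore
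\begin{equation}\label{eq:proj}
\sum_{k\in\Hc}(V_k\cap\ker\psi_2)\ \text{ projects onto }\ \Xc^{(u)}(\Hc).
\end{equation}

{\it Step 3.} Extend $\psi_2$ linearly to $\F^{b\Vsf_u}\oplus O$. Redefine $\Ab_uz$ as $\psi_2(z,0)$ followed by $a_u-\ell$ zeros. For $y_u\in\F^{a_u}$ and $y\in O$, put $\Db(y_u,y)=(\psi_1y,\ \bar y_u+\psi_2(0,y))$, where $\bar y_u$ consists of the first $\ell$ entries of $y_u$. Then
\[
\Phi x=\big(\psi_1y,\ \psi_2(x^{(u)},y)\big),
\]
where $y$ is the projection of $\Ab x$ on $O$. As $x$ ranges over $\Xc_k$, the pair $(x^{(u)},y)$ ranges over $\Xc^{(u)}(k)\oplus O_k$. Since $\psi_1$ is onto on $O_k$ and $\psi_2$ is onto on $V_k$, we have $\Phi\Xc_k=\F^\Lsf$. So the second component of the map in Constraint~\ref{con:r} is onto. Moreover, $\Phi x=0$ exactly when $(x^{(u)},y)\in V_k\cap\ker\psi_2$. By~\eqref{eq:proj}, the first component maps the kernel of the second onto $\Xc^{(u)}(\Hc)$. The whole map is therefore onto. \hfill$\square$

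\end{document}
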